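# Feasible Faithfully Convex Programs on Symmetric Hadamard Manifolds Have No Duality Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the problem (P) in which $f_0(x)$ is minimized under constraints $f_i(x)\le 0$, $i=1,\dots,m$, all the functions being finite and geodesically convex on a Hadamard manifold $M$. For $M=R^n$, Rockafellar proved that feasibility alone excludes a duality gap when the functions are faithfully convex, for instance analytic.

We extend this theorem, in its Lagrangian form and with its assertions on primal and dual attainment, to all symmetric Hadamard manifolds, to those with curvature between two negative constants, and to products of these. When the curvature lies between two negative constants, a feasible problem has no gap even without faithful convexity. On some surfaces of bounded negative curvature the theorem is false. For Lipschitz functions and a weakened form of faithful convexity, we determine exactly the analytic Hadamard manifolds on which feasibility excludes a gap.

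Geometric programming with a positive definite matrix as the variable serves as an application.

## 1. Introduction

Suppose that $f_0,\dots,f_m$ are real-valued functions on a Hadamard manifold $M$, convex along every geodesic, and that $f_0$ is to be minimized where $f_1,\dots,f_m$ are nonpositive. We call this problem (P). Many matrix problems which are not convex in the usual sense have this form [7, 20]. Their Lagrangian dual (D) is still an ordinary concave maximization over $R^m_+$, and we ask when its value equals that of (P).

For $M=R^n$, Rockafellar [18, Theorem 3] gave an answer which needs neither a constraint qualification nor compactness. If the functions are differentiable and faithfully convex, it is enough for (P) to be feasible. The extensions of this theorem known to us all remain in linear spaces.

In this paper we show that the linear structure can be given up. We work on a class of manifolds, called regular below, which contains $R^n$, the positive definite matrices and all other symmetric Hadamard manifolds. It also contains the manifolds of pinched negative curvature, and it is closed under products. On a regular manifold, a feasible problem with faithfully convex constraints and any finite convex objective has no duality gap. The two attainment assertions of Rockafellar's theorem extend as well, and his theorem is the case $M=R^n$ of our Theorem 3.

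The proof rests on a reduction which does not involve faithful convexity. Through each feasible point of a regular manifold there passes a flat, that is, an isometric copy of a Euclidean space, to which (P) can be restricted without changing the dual value. Any Euclidean criterion for the absence of a gap therefore applies, provided it is satisfied on the flats through one feasible point. In this way we also extend the finite-valued case of Tseng's theorem on separable programs [21], and we find that no feasible problem has a gap in pinched negative curvature.

Some restriction on $M$ is necessary. We construct faithfully convex programs with a gap on surfaces of bounded negative curvature. We also show that, for analytic metrics and Lipschitz functions, one of our geometric conditions is both necessary and sufficient for the zero-gap assertion of Theorem 3.

## 2. The dual problem

Throughout, $M$ is a *Hadamard manifold*: a finite-dimensional, complete, simply connected Riemannian manifold of nonpositive sectional curvature. Its distance is $d$. *Segments*, *rays* and *lines* are unit-speed geodesics defined on a compact interval, on $[0,\infty)$ and on $R$, respectively. A function on $M$ is *convex*, or *affine*, if it is so along every line. All convex functions here are finite, and hence continuous [22, Ch. 3].

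Following [18], we call a convex function *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the line containing that segment. A convex function which is analytic along every line has this property. For the constraints we shall mostly need only the following consequence of it.

**(F)** If the function vanishes on a ray, then it vanishes on the line containing that ray.

For $y\in R^m_+$ put

$$L_y=f_0+y_1f_1+\dots+y_mf_m,\qquad g(y)=\inf\{L_y(x)\mid x\in M\}.\tag{2.1}$$

Problem (D) consists in maximizing $g$ over $R^m_+$. The optimal values are written $\inf(P)$ and $\sup(D)$, with $\inf(P)=+\infty$ if (P) is infeasible. When $M=R^n$, (D) is the problem $(D_0)$ of [18]. By Theorem 2 of that paper it has the same value as the linearly constrained dual $(D_1)$ studied there, and either both have optimal solutions or neither does.

The Euclidean theory has been carried a good deal further since [18, 19]. There are the results on weakly analytic functions in Bank, Guddat, Klatte, Kummer and Tammer [3], and the criteria of Auslender [1], Champion [9], and Ernst and Volle [13]. Tseng [21] treats separable and extended-real-valued functions, and Borwein, Burachik and Yao [5] give conditions in terms of approximate subdifferentials. We claim nothing new for $M=R^n$.

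On manifolds, the Lagrangian and minimax theorems we know of rely on a Slater point or on compactness [22, 23]. Hirai [15] develops a duality of another kind, based on conjugates defined at infinity. The difficulty in doing without such hypotheses is that the Euclidean argument translates nearly feasible points along directions in which the constraints are constant. A curved space offers no such translations.

One familiar tool does carry over unchanged. Call a sequence $(x_k)$ *asymptotically feasible* if $\limsup_k f_i(x_k)\le0$ for $i=1,\dots,m$. The *subinfimum* $\operatorname{sub}(P)$ is the infimum of $\limsup_k f_0(x_k)$ over all such sequences (cf. [11] and [17, §30]). If it is not $+\infty$, a diagonal argument shows that some sequence realizes it.

**Lemma 1.** *One has $\sup(D)\le\operatorname{sub}(P)\le\inf(P)$. The first inequality is an equality if $\operatorname{sub}(P)<+\infty$ or $\sup(D)>-\infty$.*

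*Proof.* The inequalities follow from the definitions. The set

$$W=\{(u,\beta)\in R^m\times R\mid \text{for some }x,\ f_0(x)\le\beta\text{ and }f_i(x)\le u_i,\ i=1,\dots,m\}\tag{2.2}$$

is convex, because any two points of $M$ are joined by a geodesic. If $\alpha<\operatorname{sub}(P)$ is real, then $(0,\alpha)\notin\operatorname{cl}W$. Strict separation gives $y\ge0$, $y_0\ge0$ and $\delta>0$ with

$$y_0f_0+y_1f_1+\dots+y_mf_m\ge y_0\alpha+\delta\quad\text{on }M.$$

If $y_0>0$, then $g(y/y_0)>\alpha$. If $y_0=0$, then $\operatorname{sub}(P)=+\infty$. In that case the hypothesis provides $y'$ with $g(y')>-\infty$, and $g(y'+ty)\ge g(y')+t\delta\to+\infty$ as $t\to\infty$. ∎

## 3. The nature of the space M

A *geodesic subspace* of $M$ is a nonempty closed set which contains the line through any two of its points. Equivalently, it is a complete connected totally geodesic submanifold, and so it is itself a Hadamard manifold. A *flat* is a geodesic subspace isometric to some $R^k$, $k\ge0$. We use the following standard facts.

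(a) Each map $\exp_x$ is a diffeomorphism whose inverse does not increase distances. If the curvature is at least $-\Lambda^2$, where $\Lambda>0$, then $\exp_x$ has Lipschitz constant at most $e^{\Lambda r}$ on the ball of radius $r$ about the origin. These are consequences of the Cartan–Hadamard and Rauch theorems [10, Ch. 1].

(b) The distance to a nonempty closed convex set is a convex function, and $d(a(t),b(t))$ is convex in $t$ for any geodesics $a,b$ [6, II.2].

(c) Two rays $a,b$ are *asymptotic* if $d(a(t),b(t))$ is bounded, in which case it is nonincreasing. Exactly one ray asymptotic to a given ray $\gamma$ issues from each point. If $d(o,x_k)\to\infty$ and the segments from $o$ to $x_k$ converge pointwise to $\gamma$, then the segments from any point $x$ to $x_k$ converge pointwise to the ray from $x$ asymptotic to $\gamma$ [6, II.8]. A ray is said to be asymptotic to a line if it is asymptotic to its positive half.

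(d) Two lines $a,b$ are *parallel* if $d(a(t),b(t))$ is bounded, and hence constant. The union $M_\gamma$ of the lines parallel to $\gamma$ is closed and convex. It is isometric to a product $R\times N$, in which these lines are the curves $t\mapsto(t+\tau,x')$ [6, II.2.14]. If $M_\gamma$ is a geodesic subspace, then so is $N=\{0\}\times N$, since the first coordinate is affine along geodesics.

(e) The Busemann function $B_a(x)=\lim_{t\to\infty}[d(x,a(t))-t]$ of a ray $a$ is convex and of class $C^2$. Busemann functions of asymptotic rays differ by a constant. The vector $-\nabla B_a(x)$ is the initial velocity of the ray from $x$ asymptotic to $a$, and it lies in the kernel of the Hessian. On a vector $v$ orthogonal to it, the Hessian form has the value $-\langle Y'(0),Y(0)\rangle$, where $Y$ is the bounded normal Jacobi field along that ray with $Y(0)=v$ [14, §§2–3].

We call $M$ *regular* if it satisfies three conditions.

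**(R1)** For every line $\gamma$, the set $M_\gamma$ is a geodesic subspace.

**(R2)** For every line $\gamma$ and every ray $a$ asymptotic to it, there is a line $b$ parallel to $\gamma$ such that $d(a(t),b(t))\to0$ as $t\to+\infty$.

**(R3)** The curvature is bounded below, and the convergence in (R2) is exponential, at a rate which may depend on $a$ and $\gamma$.

Condition (R1) is automatic when the metric is analytic [2, §2]. The verification of regularity in particular cases is left to §4.

**Lemma 2.** *If $M$ satisfies (R1) and (R2), so does every geodesic subspace $N$. If $M$ is regular, so is $N$.*

*Proof.* Let $\gamma$ be a line in $N$ and $b$ a line in $M$ parallel to it. The function $d(b(t),N)$ is convex and bounded, hence constant. Thus $b$ lies in $N$ if it meets $N$, and also if its distance from $N$ tends to zero. The first observation gives $N_\gamma=M_\gamma\cap N$, and hence (R1). The second gives (R2) with the same rate. The curvature bound passes to totally geodesic submanifolds. ∎

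The next lemma is the main analytic step. The slope of a convex function may grow arbitrarily fast at infinity, so its values on two approaching rays cannot be compared by a direct continuity estimate. We extend geodesics backwards instead, and use continuity only at a fixed point.

**Lemma 3.** *Let the curvature of $M$ be at least $-\Lambda^2$, and let $a,b$ be rays with $d(a(t),b(t))\le ce^{-\lambda t}$, where $\Lambda,c,\lambda>0$. If $F$ is convex and $F(a(t))\le\alpha$ for all $t\ge0$, then*

$$\inf_{t\ge0}F(b(t))\le\alpha .$$

*Proof.* Denote the infimum by $\beta$; we may suppose it finite. Fix $\theta>0$ with $\Lambda\theta<\lambda$, and fix $s\ge0$. For $T>0$ set

$$z=b(s+\theta T),\qquad T'=s+\theta T+T,\qquad v=\exp_z^{-1}b(T'),\qquad w=\exp_z^{-1}a(T').$$

Then $|v|=T$ and $\exp_z(-\theta v)=b(s)$, and $|v-w|\le ce^{-\lambda T}$ by (a). Let $p_T=\exp_z(-\theta w)$. Both $\theta v$ and $\theta w$ have length at most $\theta(T+c)$, so (a) also gives

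$$d(p_T,b(s))\le \theta c\,e^{\Lambda\theta(T+c)-\lambda T}\longrightarrow0\qquad(T\to\infty).\tag{3.1}$$

The geodesic $r\mapsto\exp_z(rw)$ passes through $p_T$, $z$ and $a(T')$ at $r=-\theta$, $0$ and $1$. By convexity,

$$(1+\theta)\beta\le(1+\theta)F(z)\le F(p_T)+\theta\alpha .$$

Letting $T\to\infty$ and using (3.1), we obtain $(1+\theta)\beta\le F(b(s))+\theta\alpha$. Taking the infimum over $s$ gives $\theta\beta\le\theta\alpha$. ∎

We can now show that, for the purpose of making convex functions small, any sequence may be replaced by a single flat. The statement is reminiscent of the Hilbert–Mumford criterion in the form given by Birkes and Richardson [4], which concerns orbits of reductive groups. The repeated passage to a space of asymptote classes used in the proof goes back to Karpelevič, and is employed by Leeb [16] and by Caprace and Lytchak [8]. Lemma 3 is what makes it applicable to arbitrary finite convex functions.

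**Theorem 1.** *Let $M$ be regular, let $o\in M$, and let $(x_k)$ be any sequence in $M$. Then there is a flat $A$ through $o$ such that*

$$\inf_AF\le\limsup_{k\to\infty}F(x_k)\tag{3.2}$$

*for all convex functions $F$ on $M$ simultaneously. If only (R1) and (R2) are assumed, the same is true for all Lipschitz convex $F$.*

*Proof.* We use induction on $\dim M$, the case of dimension zero being trivial. Passing to a subsequence does not increase the right side of (3.2). If a subsequence converges to a point $x$, take for $A$ a line containing $o$ and $x$.

Otherwise we may assume that $d(o,x_k)\to\infty$ and that the segments from $o$ to $x_k$ converge to the positive half of a line $\gamma$. Write $M_\gamma=R\times N$ as in (d), with $o=(0,o')$. By (R1) and Lemma 2, $N$ is a Hadamard manifold of smaller dimension which satisfies the same hypotheses as $M$.

Let $a_k$ be the ray from $x_k$ asymptotic to $\gamma$. Let $b_k(t)=(t+\tau_k,x_k')$ be the line which (R2) associates with it. The induction hypothesis, applied to $o'$ and $(x_k')$, yields a flat $A'$ in $N$. We claim that the flat $A=R\times A'$ satisfies (3.2).

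Let $F$ be convex. We may suppose that the numbers $F(x_k)$ are bounded above. We may also suppose that $F>0$, since replacing $F$ by $\log(1+e^F)$ preserves convexity and the Lipschitz property and turns (3.2) into an equivalent inequality.

Fix $k$, and let $c_j$ be the segment from $x_k$ to $x_j$. Its length $d_j$ tends to infinity with $j$. For fixed $t\ge0$ and large $j$,

$$F(c_j(t))\le F(x_k)+(t/d_j)\,[F(x_j)-F(x_k)].$$

Letting $j\to\infty$ and using (c), we find that

$$F(a_k(t))\le F(x_k)\quad\text{for all }t\ge0.\tag{3.3}$$

The function

$$\hat F(x')=\inf\{F(t,x')\mid t\in R\}$$

is finite and convex on $N$, and it is Lipschitz if $F$ is. When $M$ is regular, (3.3) and Lemma 3 give $\hat F(x_k')\le F(x_k)$. When $F$ is Lipschitz, the same inequality follows directly from (3.3) and (R2). In either case

$$\inf_AF=\inf_{A'}\hat F\le\limsup_k\hat F(x_k')\le\limsup_kF(x_k).\qquad∎$$

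To produce duality gaps when regularity fails, we shall use one special constraint. For a line $\gamma$, let $B^+$ and $B^-$ be the Busemann functions of the rays $t\mapsto\gamma(t)$ and $t\mapsto\gamma(-t)$, and put

$$h_\gamma=B^++B^-.\tag{3.4}$$

**Lemma 4.** *On any Hadamard manifold, $h_\gamma$ is a nonnegative Lipschitz convex function of class $C^2$, with zero set $M_\gamma$. It tends to zero along every ray asymptotic to $\gamma$. If the curvature is everywhere negative, then $M_\gamma=\gamma$ and $h_\gamma$ is faithfully convex.*

*Proof.* Nonnegativity follows from the triangle inequality. Convexity, smoothness and the Lipschitz property follow from (e). On $M_\gamma=R\times N$, normalized so that $\gamma(t)=(t,o')$, one has $B^\pm(t,x')=\mp t$, and hence $h_\gamma=0$. Conversely, a zero $x$ of $h_\gamma$ is a minimum point, so $\nabla B^+(x)=-\nabla B^-(x)$. The rays from $x$ asymptotic to the two halves of $\gamma$ then form a line parallel to $\gamma$.

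Let $a$ be asymptotic to $\gamma$ and put $o=\gamma(0)$. Then $B^+=B_a-B_a(o)$ and $B^-\le d(o,\cdot)$. Therefore

$$0\le h_\gamma(a(t))\le -t-B_a(o)+d(o,a(t))\longrightarrow0 .$$

Suppose now that the curvature is negative. There is then no flat strip, so $M_\gamma=\gamma$. For the Jacobi field in (e) with $v\ne0$, the function $|Y|^2$ is bounded and convex on $[0,\infty)$, and the Jacobi equation shows that its second derivative at $0$ is positive. Its first derivative at $0$ must therefore be negative. Thus the kernel of the Hessian of $B^\pm$ is spanned by $\nabla B^\pm$.

Off $\gamma$ these two unit gradients are not opposite. They are never equal, since the two halves of $\gamma$ are not asymptotic. Hence the Hessian of $h_\gamma$ is positive definite off $\gamma$. Any other line meets $\gamma$ at most once, so $h_\gamma$ is strictly convex along it. ∎

## 4. Examples

The first two examples supply regular manifolds, and the third describes a class of programs covered by §5. The last shows what can happen without regularity.

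**Example 1.** (Euclidean space, negative curvature, products.) The space $R^n$ is regular: in (R2) one takes for $b$ the line containing $a$.

Suppose next that $M$ has *pinched negative curvature*, meaning that the sectional curvature lies between two negative constants. Then $M_\gamma=\gamma$, and asymptotic rays approach each other exponentially after a shift of parameter [14, §4]. Hence $M$ is regular.

A product $M_1\times M_2$ of regular manifolds is also regular. The components of a line $\gamma$ are geodesics of constant, possibly zero, speed. A geodesic stays within bounded distance of $\gamma$ exactly when each of its components stays within bounded distance of the corresponding component of $\gamma$, and the speeds then agree. Thus $M_\gamma$ is the product of the corresponding sets in the factors, the whole factor being taken when the speed is zero. Conditions (R2) and (R3) hold componentwise.

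**Example 2.** (Symmetric spaces.) Let $S_n$ be the manifold of positive definite symmetric $n\times n$ matrices, with the metric $\operatorname{tr}(X^{-1}UX^{-1}V)$ at $X$. It is a Hadamard manifold, and the maps $X\mapsto GXG^T$, with $G$ invertible, are isometries. Its lines are the curves $Ge^{tH}G^T$ with $H$ diagonal and $\operatorname{tr}H^2=1$ [6, II.10]. The curvature is bounded by homogeneity.

To check regularity it suffices to consider

$$\gamma(t)=e^{tH},\qquad H=\operatorname{diag}(h_1I,\dots,h_sI),\qquad h_1>\dots>h_s .$$

By block elimination, each $X\in S_n$ can be written $X=GDG^T$, where $D\in S_n$ is block diagonal and $G$ is block upper triangular with identity blocks on the diagonal. Put

$$b(t)=D^{1/2}e^{tH}D^{1/2}=e^{tH/2}De^{tH/2},\qquad a(t)=Gb(t)G^T.$$

These are lines, $a(0)=X$, and $d(b(t),\gamma(t))=d(D,I)$ is constant. Moreover

$$d(a(t),b(t))=d(G_tDG_t^T,D),\qquad G_t=e^{-tH/2}Ge^{tH/2}.\tag{4.1}$$

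For $j<k$ the $(j,k)$ block of $G_t$ is $e^{-t(h_j-h_k)/2}G_{jk}$. So $G_t\to I$ exponentially, and (4.1) tends to zero exponentially. Thus the positive half of $a$ is the ray from $X$ asymptotic to $\gamma$, and (R2) and (R3) hold.

If $X\in M_\gamma$, then $a$ is parallel to $b$, so (4.1) is identically zero and $X=D$. Hence $M_\gamma$ consists of the block diagonal matrices in $S_n$. These form a geodesic subspace, which proves (R1).

Every symmetric Hadamard manifold is a product of a Euclidean space and irreducible symmetric spaces of noncompact type. After its metric is multiplied by a constant, each of the latter is isometric to a geodesic subspace of some $S_n$ [12, §2.6]. By Lemma 2 and Example 1, *every symmetric Hadamard manifold is regular*.

**Example 3.** (Matrix geometric programming; cf. [7, 20].) On $S_n$ consider the functions

$$(\det X)^r,\qquad \det\Big(\sum_jC_j^TXC_j\Big),\qquad \det\Big(\sum_jC_j^TX^{-1}C_j\Big),\tag{4.2}$$

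where $r$ is real and the $C_j$ are finitely many $n\times k$ matrices with no common nonzero null vector. Let $p_0,\dots,p_m$ be positive linear combinations of products of such functions, and let $f_i=\log p_i$.

By the Cauchy–Binet formula, $p_i(G\operatorname{diag}(t_1,\dots,t_n)G^T)$ is a posynomial in $t_1,\dots,t_n$ for each invertible $G$. Along any line, $f_i$ is therefore the logarithm of a positive combination of exponentials. It is convex and analytic there, so it is faithfully convex. In general it is not convex in the entries of $X$.

For a specific instance take $n=2$ and

$$f_0=\log\frac{X_{11}+2X_{12}+X_{22}}{(\det X)^{1/2}},\qquad f_1=\log\frac{X_{11}X_{22}}{\det X}.$$

The feasible matrices are the diagonal ones, and $\inf(P)=\log2$. There is no Slater point, and the set of optimal solutions is unbounded. In terms of $\rho=X_{12}(X_{11}X_{22})^{-1/2}$ one computes

$$g(y)=\log2+\inf_{|\rho|<1}\Big[\tfrac12\log\frac{1+\rho}{1-\rho}-y\log(1-\rho^2)\Big].$$

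This tends to $\log 2$ as $y\to\infty$, but never reaches it.

**Example 4.** (Faithfully convex programs with a gap.) Let $\eta$ be a smooth, positive, nonincreasing function on $R$ with $\int_0^\infty s\,\eta(s)^2ds<\infty$. Put

$$w(t)=\exp\Big(-\int_0^t\eta(s)\,ds\Big),\qquad \psi(t)=\int_t^\infty(s-t)\,\eta(s)^2\,ds .$$

Let $M$ be the $(t,u)$-plane with the complete metric $dt^2+w(t)^2du^2$. Its curvature is $-w''/w=\eta'-\eta^2<0$. The curves $u=\text{const}$ are lines, mutually asymptotic as $t\to+\infty$. Let $\gamma(t)=(t,0)$, and take

$$f_0(t,u)=e^{u+\psi(t)},\qquad f_1=h_\gamma .$$

We have $\psi'<0$ and $\psi''=\eta^2$. In the coordinates $(t,u)$ the Riemannian Hessian of $f_0$ is $f_0$ times the matrix

$$\begin{pmatrix}\eta^2+\psi'^2&\eta+\psi'\\ \eta+\psi'&1-\eta w^2\psi'\end{pmatrix},$$

whose determinant is at least $-2\eta\psi'>0$. So $f_0$ is strictly convex. By Lemma 4, both functions are of class $C^2$ and faithfully convex, and the feasible set is $\gamma$.

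Since $\psi$ decreases to zero, $\inf(P)=1$. Along $u=\text{const}$, however, $f_1\to0$ and $f_0\to e^u$ as $t\to+\infty$. Since $u$ is arbitrary and $f_0>0$, Lemma 1 gives

$$\sup(D)=\operatorname{sub}(P)=0<1=\inf(P).\tag{4.3}$$

The choice $\eta=1/(1+e^t)$ yields an analytic surface with curvature in $(-1,0)$.

A second choice shows that the rate in (R3) cannot simply be omitted. Let $\eta=1$ for $t\le0$ and $\eta=1/(t\log t)$ for $t\ge3$. The curvature is again bounded, (R1) holds, and now $w(t)\to0$ as $t\to+\infty$. We check that (R2) holds too.

Along a ray, $c=w^2\dot u$ is constant, $|c|\le w(t)$, and $\ddot t=-\eta c^2/w^2$. If $c\ne0$, then $t$ is concave and bounded above. It cannot also be bounded below, since $\ddot t$ would then stay below a negative constant. Thus on every ray either $t\to-\infty$, or $u$ is constant and $t\to+\infty$. Asymptotic rays are of the same kind. Those of the first kind recede into the region $t<0$, where the metric is that of the hyperbolic plane, so their distance tends to zero after a shift of parameter. For the second kind the same conclusion follows from $w(t)\to0$.

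## 5. Relationships between (P), (D) and their restrictions to flats

For a flat $A$, let $(P_A)$ be the problem obtained by restricting all the functions to $A$, and let $(D_A)$ be its dual. Then $(P_A)$ is an ordinary convex program in a Euclidean space. We first show that a duality gap on a regular manifold is already present in one of these programs.

**Theorem 2.** *Let $M$ be regular and let $o\in M$. There is a flat $A$ through $o$ with $\operatorname{sub}(P_A)=\operatorname{sub}(P)$. If $o$ is feasible, this flat satisfies*

$$\sup(D_A)=\sup(D)\le\inf(P)\le\inf(P_A).\tag{5.1}$$

*When $f_0,\dots,f_m$ are Lipschitz, (R1) and (R2) suffice in place of regularity.*

*Proof.* For every flat, $\operatorname{sub}(P_A)\ge\operatorname{sub}(P)$. We may therefore assume that $\operatorname{sub}(P)<+\infty$. Choose an asymptotically feasible sequence realizing this value, and let $A$ be the flat which Theorem 1 assigns to it. For any real $\alpha>\operatorname{sub}(P)$, apply (3.2) to

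$$F=\max\{f_0-\alpha,f_1,\dots,f_m\}.$$

This gives $\inf_AF\le0$, and hence $\operatorname{sub}(P_A)\le\alpha$. The first assertion follows. If $o$ is feasible, both subinfima are less than $+\infty$, and Lemma 1 gives (5.1). ∎

The main theorem follows from this reduction. The arguments used inside the flat are the classical Euclidean ones; compare [3, 17, 19].

**Theorem 3.** (Duality) *Let $M$ be regular; for instance, let it be a symmetric Hadamard manifold, a Hadamard manifold of pinched negative curvature, or a finite product of these. Let $f_0,\dots,f_m$ be finite convex functions on $M$.*

*(i) Suppose that (P) is feasible and that $f_1,\dots,f_m$ are faithfully convex, or merely satisfy (F). Then*

$$\inf(P)=\sup(D).\tag{5.2}$$

*Moreover, each feasible point lies on a flat $A$ for which $\inf(P_A)$ and $\sup(D_A)$ both equal this value.*

*(ii) Suppose that some feasible point satisfies every nonaffine constraint strictly, and that $\inf(P)>-\infty$. Then (5.2) holds and the supremum is attained.*

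*(iii) Suppose that $f_0,\dots,f_m$ are faithfully convex, and that $L_y$ attains its minimum on $M$ for some $y\ge0$ with $y_i>0$ for every nonaffine constraint. Then (5.2) holds whether or not (P) is feasible, and the infimum is attained if it is finite.*

*Proof.* (i) Let $A$ be the flat given by Theorem 2 for the chosen feasible point. By (5.1) and Lemma 1, it is enough to show that $\inf(P_A)\le\operatorname{sub}(P_A)$. From now on we work in $A$.

Let $E$ be the set of constraints which vanish on the whole feasible set of $(P_A)$. By averaging, there is a feasible point at which all the other constraints are strict. Take it as the origin of $A$, and put

$$T=\{x\in A\mid f_i(x)\le0\text{ for }i\in E\}.$$

If $x\in T$, then $sx$ is feasible for small $s>0$, so that $0=f_i(sx)\le sf_i(x)\le0$ for $i\in E$. These functions thus vanish on $T$. By (F), the recession cone of $T$ is a linear subspace $V$. Each $f_i$ with $i\in E$ is invariant under translation by $V$ [17, Cor. 8.6.1], and $T\cap V^\perp$ is compact.

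Let $\alpha>\operatorname{sub}(P_A)$ be real, and choose an asymptotically feasible sequence in $A$ with $f_0(x_k)\le\alpha$. Write $x_k=w_k+v_k$ with $w_k\in V^\perp$ and $v_k\in V$. Since $f_i(w_k)=f_i(x_k)$ for $i\in E$, the $w_k$ are bounded [17, Cor. 8.7.1], and we may assume $w_k\to w\in T$. (If $E$ is empty, then $V=A$ and $w_k=0$.)

Fix $s\in(0,1)$ and set

$$p_k=\frac{s}{1-s}(w-w_k),\qquad z_k=(1-s)p_k+sx_k=sw+sv_k .$$

Then $p_k\to0$ and $z_k\in T$. For a constraint outside $E$, convexity gives

$$\limsup_k f_i(z_k)\le(1-s)f_i(0)<0.$$

Hence $z_k$ is feasible for large $k$, and

$$\inf(P_A)\le\limsup_k f_0(z_k)\le(1-s)f_0(0)+s\alpha .$$

It remains to let $s\uparrow1$ and $\alpha\downarrow\operatorname{sub}(P_A)$.

(ii) This part is the usual multiplier argument and does not need regularity. Define $W'$ as in (2.2), but with $f_i(x)=u_i$ for the affine constraints. This set is convex. Let $\bar x$ be the given feasible point. Put $\bar u_i=f_i(\bar x)$ for the affine constraints, $\bar u_i=0$ for the others, and $\bar\beta=f_0(\bar x)+1$.

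Any geodesic ending at $\bar x$ can be prolonged. The affine constraints vary affinely along the prolongation, and the strict inequalities $f_i(\bar x)<\bar u_i$ for the other constraints, and $f_0(\bar x)<\bar\beta$, survive small changes. So every segment in $W'$ ending at $(\bar u,\bar\beta)$ can be prolonged within $W'$. This point therefore belongs to the relative interior of $W'$ [17, Theorem 6.4].

The problem of minimizing $\beta$ over $W'$ subject to $u\le0$ has the finite value $\inf(P)$, affine constraints, and a feasible point in the relative interior of $W'$. By [17, Theorem 28.2] there is $y\ge0$ such that the infimum of $\beta+\sum y_iu_i$ over $W'$ equals $\inf(P)$. That infimum is $g(y)$.

(iii) Since $g(y)$ is finite, Lemma 1 gives $\sup(D)=\operatorname{sub}(P)$. Call this value $\sigma$. If $\sigma=+\infty$ there is nothing more to prove. Otherwise $\sigma$ is finite, and it suffices to find a feasible point with $f_0\le\sigma$.

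Apply Theorem 2 at a minimum point $o$ of $L_y$, and take $o$ as the origin of the resulting flat $A$. Let $V$ be the convex set of minimum points of $L_y$ in $A$. If $v\in V$, then $L_y$ is constant on $[0,v]$. By the hypothesis on $y$, every $f_i$ is affine on this segment, and hence on the line $Rv$. It follows that $V$ is a linear subspace. By [17, Theorem 8.8] there are linear functions $\ell_i$ on $V$ such that

$$f_i(x+v)=f_i(x)+\ell_i(v),\qquad x\in A,\ v\in V,\ i=0,\dots,m .$$

Take an asymptotically feasible sequence in $A$ with $\limsup f_0(x_k)=\sigma$, and write $x_k=w_k+v_k$ with $w_k\in V^\perp$, $v_k\in V$. The numbers $L_y(w_k)=L_y(x_k)$ are bounded above, and $0$ is the only minimum point of $L_y$ in $V^\perp$. So the $w_k$ are bounded, and we may assume $w_k\to w$. The vector

$$(\sigma-f_0(w),\,-f_1(w),\dots,-f_m(w))$$

then lies in the closure of the cone $\{(\ell_0(v),\dots,\ell_m(v))\mid v\in V\}+R^{m+1}_+$. This cone is polyhedral, hence closed. Consequently some point $w+v$ with $v\in V$ is feasible and satisfies $f_0(w+v)\le\sigma$. ∎

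**Remark 1.** For $M=R^n$, Theorem 3 contains all of [18, Theorem 3], in view of the equivalence of $(D_0)$ and $(D_1)$ recalled in §2. Only the hypothesis of (iii) needs comment. In [18] it is replaced by the existence of a point $(y,z)$ in a set $F''$ of strictly feasible solutions to $(D_1)$. For such a point, $y_i>0$ for each nonaffine constraint, and $0\in\operatorname{ri}\operatorname{dom}L_y^*$ by [17, Theorems 6.6, 16.3 and 16.4]. Hence $L_y$ attains its minimum [17, Theorem 27.1(b)].

**Remark 2.** Suppose (P) is feasible and all the functions are differentiable and faithfully convex. Then the program $(P_A)$ in (i) is of the type treated in [18], and $\inf(P)$ is the value of its linearly constrained dual $(D_1)$.

In $S_n$, every flat through $X_0$ is contained in a flat $\{G\operatorname{diag}(t)G^T\mid t>0\}$ with $GG^T=X_0$ [6, II.10]. A feasible program from Example 3 thus has no duality gap, and a single change of basis reduces it to an ordinary geometric program [11] with the same value. The proof establishes the existence of this basis but gives no algorithm for finding it.

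We next ask when the assumption on the constraints can be dropped. For this we need the finite-valued case of Tseng's theorem [21]: a feasible program on $R^k$ has no duality gap if its objective and each of its constraints is a sum of finite convex functions of the individual coordinates.

**Theorem 4.** *(i) Let $M$ be regular. Every feasible program with finite convex functions on $M$ satisfies (5.2) if and only if $M$ contains no two parallel lines with different images. This is so, in particular, in pinched negative curvature.*

*(ii) Let $M=M_1\times\dots\times M_k$, where each factor is either $R$ or a Hadamard manifold of pinched negative curvature. If (P) is feasible and $f_i(x)=\sum_jf_{ij}(x_j)$ for $i=0,\dots,m$, with $f_{ij}$ finite and convex on $M_j$, then (5.2) holds.*

*Proof.* (i) If there are no such lines, every flat has dimension at most one. By Theorem 2 it is enough to consider a program on $R$ in which $0$ is feasible. Let $(x_k)$ be asymptotically feasible. Any cluster point of the sequence is feasible. If instead a subsequence tends to $+\infty$, say, convexity shows that all of $[0,\infty)$ is feasible, so the subsequence is eventually feasible. In either case the optimal value is at most $\limsup f_0(x_k)$, and Lemma 1 applies.

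Conversely, suppose that $M_\gamma=R\times N$ contains the lines $\gamma(t)=(t,o')$ and $b(t)=(t,x')$, with $\delta=d(o',x')>0$. We imitate a familiar planar example. Let $f_0$ be the distance to $b$, and let $f_1=d(\gamma(0),\cdot)+B^+$.

Then $f_1\ge0$, and $f_1(x)=0$ exactly when $B^+$ decreases at unit rate along the segment from $\gamma(0)$ to $x$. By (e), the feasible set is the positive half of $\gamma$, so $\inf(P)=\delta$. On the other hand $f_0(b(t))=0$ and $f_1(b(t))=(t^2+\delta^2)^{1/2}-t\to0$. Hence $\sup(D)=0$.

(ii) By Example 1, $M$ is regular. Take a feasible point $o$ and the flat $A$ of Theorem 2. For vectors $u,v$ tangent to $A$ at $o$, the curvature tensors satisfy

$$0=\langle \mathcal R(u,v)v,u\rangle=\sum_j\langle \mathcal R_j(u_j,v_j)v_j,u_j\rangle .$$

Each term is nonpositive, and it vanishes only if $u_j$ and $v_j$ are linearly dependent. Hence $A$ is contained in a flat $A'$ which is a product of lines, one in each factor. The program $(P_{A'})$ is feasible and separable. By Tseng's theorem and (5.1),

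$$\inf(P)\le\inf(P_{A'})=\sup(D_{A'})\le\sup(D_A)=\sup(D).\qquad∎$$

The blocks in (ii) may have any dimension. By (i), the corresponding statement fails for a single Euclidean block of dimension two.

Finally, we show that (R2) is forced by the conclusion of Theorem 3(i).

**Theorem 5.** *Let $M$ be a Hadamard manifold satisfying (R1), for instance one with an analytic metric. Then (R2) holds if and only if (5.2) holds for every feasible program in which $f_0,\dots,f_m$ are Lipschitz and convex and $f_1,\dots,f_m$ satisfy (F).*

*Proof.* If (R2) holds, the Lipschitz case of Theorem 2 is available, and the proof of Theorem 3(i) applies without change.

For the converse, let $a$ be a ray asymptotic to a line $\gamma$. Let $f_0$ be the distance to the image of $a$, and let $f_1=h_\gamma$. Both are Lipschitz and convex. By Lemma 4 and (R1), the feasible set is $M_\gamma$ and $f_1$ satisfies (F). Along $a$ we have $f_0=0$ and $f_1\to0$, so $\sup(D)=0$. By hypothesis, $\inf(P)=0$.

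There are consequently numbers $t_k\ge0$ and lines $b_k$ parallel to $\gamma$ such that

$$\varepsilon_k=d(a(t_k),b_k(t_k))\to0.$$

By (c), $d(a(t),b_k(t))\le\varepsilon_k$ for all $t\ge t_k$. The constant distance $d(b_j(t),b_k(t))$ is therefore at most $\varepsilon_j+\varepsilon_k$. It follows that the points $b_k(0)$ converge in $M_\gamma$. Let $b$ be the line parallel to $\gamma$ for which $b(0)$ is their limit. Then $d(b_k(t),b(t))\le\varepsilon_k$ for all $t$, and hence $d(a(t),b(t))\le2\varepsilon_k$ for $t\ge t_k$. This is (R2). ∎

Thus, for analytic metrics and Lipschitz functions, (R2) describes exactly the range of validity of Theorem 3(i). For general finite convex functions, the second surface in Example 4 shows that (R1), (R2) and bounded curvature together are not enough. We do not know whether the lower curvature bound can be removed from (R3).
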